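# The acceptance probability sharply limits how much a design can mitigate $p$-hacking by covariate selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Ding showed that rerandomization lowers the type I error rate of a researcher who reports the smallest of all covariate-adjusted $p$-values. We ask how low any design with the same acceptance probability can make the worst-case rate in large samples. For uncorrelated covariates without strata, we find the minimax rate to first order as the Mahalanobis threshold $a$ tends to zero, and its limit as the number of covariates grows. A soft-thresholded balance criterion attains it. In the second limit, the threshold $a$ in their error bound can be replaced by $\pi a/8$ and by nothing smaller. With $H$ strata and arbitrary covariates, their bound involves $Ha$. As the numbers of strata and covariates both grow, the correct quantity is $a\log 4$: stratum-specific Mahalanobis rerandomization guarantees it, and we construct covariates for which no design with the same acceptance probability does better.

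## 1. Introduction

An experiment with $K$ covariates admits $2^K$ regression adjustments, each giving an asymptotically valid test for the average treatment effect (Lin, 2013). Reporting the most significant one inflates the type I error rate. Rerandomization (Morgan and Rubin, 2012; Li, Ding and Rubin, 2018) discards poorly balanced assignments, and so brings the adjusted estimates closer together (Zhao and Ding, 2024).

Lu and Ding (2025) proved that rerandomization mitigates this form of $p$-hacking. They studied the Mahalanobis criterion (ReM), the criterion based on marginal $t$-tests (ReP), and their stratum-specific versions, including ReM-SS. They also bounded the error rate when nothing is known about the outcomes. Let $c$ be the two-sided Gaussian critical value at level $\alpha$, and define
$$\Psi(A)=\mathbb P(\varepsilon^2+A\ge c^2),\qquad \varepsilon\sim N(0,1).$$
For ReM-SS with threshold $a$ and $H$ strata, their bound tends to $\Psi(Ha)$ as $K$ grows. This leaves open whether the bound is tight and whether another design would do better.

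Existing optimality results for covariate balance concern precision. They identify good acceptance rules (Lu et al., 2023; Schindl and Branson, 2024; Liu et al., 2025) or bound the variance under arbitrary designs (Cytrynbaum, 2026). They do not settle our question, because the researcher chooses the estimator after seeing the data. The closest work on that choice is post-selection inference (Berk et al., 2013; Bachoc, Blanchard and Neuvial, 2018), which studies the largest $t$-statistic over submodels with unrestricted Gaussian errors. Here the experimenter can reshape the distribution of the imbalance.

We make two contributions. Both concern two-sided tests from Lin's regression, compare designs at a common acceptance probability, and let the sample size tend to infinity first.

First, for uncorrelated covariates without strata, we solve the minimax problem as $a\to0$ for every fixed $K$, and as $K\to\infty$ for every fixed $a$. The second limit is $\Psi(\pi a/8)$. An optimal criterion ignores small imbalances and limits the total excess of the large ones. ReM comes close to it, and ReP does not.

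Second, for arbitrary covariates, we bound the error rate of ReM-SS uniformly in $H$. As $K$ and $H$ both grow, this bound tends to $\Psi(a\log4)$, and we prove a matching lower bound for every competing design. ReM-SS is therefore asymptotically minimax against the worst covariates and outcomes.

**Notation:** Let $[K]=\{1,\dots,K\}$ and $u_+=\max(u,0)$. Write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function, and $\gamma$ for standard Gaussian measure. Write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_k$ for the coordinate vectors, $|B|$ for volume, and $\omega_K$ for the volume of the unit ball in $\mathbb R^K$. Logarithms are natural, and $\alpha\in(0,1)$ is fixed.

## 2. Design-based framework for worst-case error rates

A stratified randomized experiment (SRE) has $n$ units in $H$ strata. Stratum $h$ has $n_h=n\pi_h$ units, and complete randomization assigns fractions $r_{h1}$ and $r_{h0}$ of them to treatment and control. The case $H=1$ is the completely randomized experiment (CRE). The potential outcomes $Y_i(1),Y_i(0)$ and the covariates $x_i\in\mathbb R^K$ are fixed, with the covariates centered within strata. Only the assignment $Z$ is random. The weak null hypothesis says that the average effect is zero, and the sharp null says that every individual effect is zero.

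For $\mathcal K\subseteq[K]$, run Lin's regression on the covariates in $\mathcal K$ within each stratum, and combine the estimates with weights $\pi_h$. Dividing by the Eicker–Huber–White standard error gives $\hat T_{\mathcal K}$. The hacked $p$-value of Lu and Ding is
$$p^{\rm h}=\min_{\mathcal K\subseteq[K]}2\{1-\Phi(|\hat T_{\mathcal K}|)\}.$$

Let $\hat\tau_h$ and $\hat\tau_{h,x}$ be the differences in means of the outcome and the covariates in stratum $h$. Let $V_{h,\tau\tau},V_{h,x\tau},V_{h,xx}$ be $n_h$ times their covariances under the SRE, and put $\sigma^2_{h,\rm adj}=V_{h,\tau\tau}-V_{h,\tau x}V_{h,xx}^{-1}V_{h,x\tau}$. We use the part of Condition 3 of Lu and Ding that concerns Lin's regression.

**Condition 1.** As $n\to\infty$ with $H$ and $K$ fixed, in every stratum: (i) $\pi_h$, $r_{h1}$ and $r_{h0}$ have positive limits; (ii) the covariance matrix of $(Y_i(1),Y_i(0),x_i)$ converges, and the limits of $V_{h,xx}$ and $\sigma^2_{h,\rm adj}$ are positive definite; (iii) the largest squared deviation of this vector from its stratum mean is $o(n)$.

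The standardized imbalance is $\hat\xi=(\hat\xi_h)_{h\le H}$, where $\hat\xi_h=n_h^{1/2}V_{h,xx}^{-1/2}\hat\tau_{h,x}$. ReM-SS accepts an assignment when $\|\hat\xi_h\|^2\le a$ for all $h$, and reduces to ReM when $H=1$. Its limiting acceptance probability is
$$p_a=\mathbb P(\chi^2_K\le a)^H.$$

A *design* $\mathcal D$ is a sequence of distributions for $Z$ with the given group sizes. It may depend on the covariates in any way, but not on the potential outcomes. We compare ReM-SS with the class
$$\mathbb D_a=\Big\{\mathcal D:\ \limsup_{n\to\infty}\max_z\frac{\mathbb P_{\mathcal D}(Z=z)}{\mathbb P_{\rm SRE}(Z=z)}\le\frac1{p_a}\Big\}.$$
This class contains every acceptance rule, randomized or not, with limiting acceptance probability at least $p_a$. It also contains every rule that picks one of at most $1/p_a$ random draws. Define
$$\operatorname{err}(\mathcal D)=\sup\ \limsup_{n\to\infty}\mathbb P_{\mathcal D}(p^{\rm h}\le\alpha),\qquad \operatorname{err}^*(a)=\inf_{\mathcal D\in\mathbb D_a}\operatorname{err}(\mathcal D).$$
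The supremum is over sequences of potential outcomes satisfying Condition 1 and the weak null. Both quantities depend on the covariates, which we always take to satisfy Condition 1.

## 3. A minimax design for uncorrelated covariates

In this section $H=1$, and *uncorrelated* means that the limit of $V_{1,xx}$ is diagonal.

### 3.1 Rerandomization with a soft threshold

Let $B\subset\mathbb R^K$ be a convex body invariant under permutations and sign changes of the coordinates. The design $\operatorname{Re}(B,a)$ accepts when $\hat\xi\in tB$, where $t$ solves $\gamma(tB)=p_a$. The ball gives ReM. The cube is asymptotically equivalent to ReP, and we use that name for it. We introduce a third shape:
$$W_s(u)=\sum_{k=1}^K(|u_k|-s)_+,\qquad B_w=\{u:W_1(u)\le w\}.$$
Thus $\operatorname{Re}(B_w,a)$ accepts when $\sum_k(|\hat\xi_k|-t)_+\le wt$. It gives each covariate a free allowance $t$ and caps the total excess.

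### 3.2 A fixed number of covariates

For $U$ uniform on $B$, define
$$\kappa(B)=\Big(\frac{\omega_K}{|B|}\Big)^{2/K}\max_{s>0}\,2s\,\mathbb E W_s(U).$$
Let $L(w)=\sum_{j=0}^K\binom Kj w^j/j!$, and let $w_K\in[2,K+1]$ be a root of
$$wL(w)-\int_0^wL(y)\,dy=wL'(w).\tag{1}$$

**Theorem 1.** Suppose that $H=1$, the covariates are uncorrelated, and $K$ is fixed. As $a\to0$:

(i) For every $B$ as above,
$$\operatorname{err}\{\operatorname{Re}(B,a)\}=\alpha+\frac{\phi(c)}c\,\kappa(B)\,a+O(a^2).$$

(ii) The minimax rate is
$$\operatorname{err}^*(a)=\alpha+\frac{\phi(c)}c\,\kappa_K^*\,a+O(a^2),\qquad \kappa_K^*=\kappa(B_{w_K})=\frac{w_KL'(w_K)}{2L(w_K)}\Big\{\frac{\omega_K}{L(w_K)}\Big\}^{2/K}.$$

Part (ii) says that no design in $\mathbb D_a$ beats the soft-thresholded criterion to first order. For comparison, the bound in Theorem 3 of Lu and Ding has the same expansion with coefficient $K/(K+2)$.

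The shape has a simple explanation. Omitting a covariate moves the estimate in proportion to its imbalance, and it raises the standard error by an amount unrelated to that imbalance. Omission pays only when the imbalance exceeds a cutoff, and the gain is then linear in the excess. The total gain is a sum of soft-thresholded imbalances.

The least favorable outcomes make all covariates equally important, with an $R^2$ of order $a$. This is consistent with Theorem 2 of Lu and Ding, which removes the inflation entirely when $R^2$ and the smallest contribution of a covariate are fixed and $a$ is small enough.

### 3.3 Many covariates

**Theorem 2.** Suppose that $H=1$, the covariates are uncorrelated, and $a>0$ is fixed. As $K\to\infty$:

(i) Both $\operatorname{err}^*(a)$ and $\operatorname{err}\{\operatorname{Re}(B_{K/2},a)\}$ tend to $\Psi(\pi a/8)$.

(ii) $\operatorname{err}(\mathrm{ReM})\to\Psi(\kappa_{\rm M}a)$ and $\operatorname{err}(\mathrm{ReP})\to\Psi(2\pi ea/27)$, where
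$$\kappa_{\rm M}=\max_s\frac{\phi(s)^2}{1-\Phi(s)}\approx0.405 .$$

The constant $\kappa_{\rm M}$ is the square of the constant $0.6363$ in Berk et al. (2013, Section 6), and it comes from the same selection of large Gaussian coordinates. Part (i) optimizes over the design and lowers it to $\pi/8\approx0.393$.

Theorem 2 also gives the price of protection. Fix $\alpha'\in(\alpha,1)$, with two-sided critical value $c'$. Since $p_a=\{(e+o(1))a/K\}^{K/2}$, the largest acceptance probability at which a design can hold the worst-case rate to $\alpha'$ is
$$\Big[\frac{\{8e/\pi+o(1)\}(c^2-c'^2)}{K}\Big]^{K/2}.$$

## 4. Extension to stratified experiments with arbitrary covariates

### 4.1 Hacked $p$-values without rerandomization

In a CRE, the $2^K$ limiting statistics are linear functions of only $K+1$ Gaussian variables. Strata remove this constraint.

**Proposition 1.** Without rerandomization, $\operatorname{err}(\mathrm{SRE})\le1-(1-\alpha)^{2^K}$. When $H=2^K-1$, the supremum of $\operatorname{err}(\mathrm{SRE})$ over the covariates equals this bound.

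Thus the $2^K$ adjustments of one experiment can be arbitrarily close to $2^K$ independent tests.

### 4.2 Hacked $p$-values under rerandomization

For fixed $K$ and $a$, the bound in Theorem 9(i) of Lu and Ding tends to one as $H$ grows. However, the researcher must use the same $\mathcal K$ in every stratum. A union bound, in the spirit of Berk et al. (2013), exploits this.

**Theorem 3.** For all $H$, $K$, $a>0$ and all covariates,
$$\operatorname{err}(\text{ReM-SS})\le\mathbb P\Big[\varepsilon^2+\frac a{K+2}\big\{(K+1)\log4+\chi^2_2\big\}\ge c^2\Big],$$
where $\varepsilon$ and $\chi^2_2$ are independent.

Our main lower bound shows that, in the limit, neither a finer analysis nor another design can improve this guarantee.

**Theorem 4.** Fix $a>0$ and let $\min(K,H)\to\infty$, with no restriction on the relative rates. Then
$$\sup_{\rm covariates}\operatorname{err}^*(a)\to\Psi(a\log4),\qquad \sup_{\rm covariates}\operatorname{err}(\text{ReM-SS})\to\Psi(a\log4).$$

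In the first limit, the design is chosen after the covariates are seen. It may coordinate the strata and concentrate its effort on any directions. The construction must therefore make almost all directions of imbalance equally dangerous, while giving the researcher many nearly uncorrelated choices.

Theorem 8 of Lu and Ding shows that exactly zero inflation requires a threshold proportional to $1/H$. By Theorem 3, any positive tolerance can be met with a threshold free of $H$. Stratification still has a cost, because $\Psi(a\log4)$ exceeds the unstratified bound $\Psi(a)$ whenever $a<c^2$.

## 5. Numerical illustration

Table 1 evaluates the coefficients of $a$ in Theorems 1 and 2. In these cases ReM is within about 3% of the optimum, whereas ReP exceeds it by up to 61%.

**Table 1.** Coefficients of $a$ for uncorrelated covariates in a CRE.

| | $K=1$ | $K=2$ | $K=5$ | $K\to\infty$ |
|---|---|---|---|---|
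| Bound of Lu and Ding for ReM | 0.333 | 0.500 | 0.714 | 1 |
| ReP | 0.148 | 0.233 | 0.360 | 0.633 |
| ReM | 0.148 | 0.218 | 0.302 | 0.405 |
| Minimax | 0.148 | 0.216 | 0.297 | 0.393 |
| Shape parameter $w$ | 2 | $\sqrt6$ | 3.89 | $K/2$ |

Lu and Ding consider $K=5$, $\alpha=0.05$ and $a\approx0.554$, which accepts 1% of the assignments in a stratum. For one stratum their bound is $0.063$, while the first-order formula for ReM with uncorrelated covariates gives $0.055$. For 16 strata and arbitrary covariates their bound exceeds $0.99$, while Theorem 3 gives about $0.083$.

## 6. Discussion

Our results support the Mahalanobis criterion as a safeguard against covariate selection. It is close to optimal in Table 1 and asymptotically minimax in Theorem 4.

Three limitations remain. We do not determine the minimax constant for correlated covariates when $H$ stays bounded. The covariates in Proposition 1 and Theorem 4 are nearly collinear within strata, so these results describe worst cases rather than typical data. Finally, $\mathbb D_a$ excludes designs whose acceptance probability vanishes with $n$, such as matched pairs.

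---

# Supplementary Material

Section A reduces the problem to a Gaussian limit. Section B proves Theorems 1 and 2. Section C proves Proposition 1 and Theorems 3 and 4.

## A. Asymptotic limits of worst-case error rates

### A.1 The limiting statistics

Let $v_{h1},\dots,v_{hK}$ be the columns of the limit of $V_{h,xx}^{1/2}$. Let $\Pi_{\mathcal K}$ be the projection of $\mathbb R^{HK}$ that, in stratum $h$, projects onto the orthogonal complement of $\{v_{hk}:k\in\mathcal K\}$. We call $\Pi_{\mathcal K}b$ a *residual* of $b$. Define
$$T_{\mathcal K}(b;\varepsilon,\xi)=\frac{\varepsilon+\langle\Pi_{\mathcal K}b,\xi\rangle}{(1+\|\Pi_{\mathcal K}b\|^2)^{1/2}}.$$

Given potential outcomes with stratum average effects $\bar\tau_h$, set $\sigma_{\rm adj}^2=\lim\sum_h\pi_h\sigma^2_{h,\rm adj}$ and
$$b_h=\lim\frac{\pi_h^{1/2}V_{h,xx}^{-1/2}V_{h,x\tau}}{\sigma_{\rm adj}},\qquad \hat\varepsilon=\sum_h\frac{(\pi_hn_h)^{1/2}}{\sigma_{\rm adj}}\big(\hat\tau_h-\bar\tau_h-V_{h,\tau x}V_{h,xx}^{-1}\hat\tau_{h,x}\big).$$
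We use the following result of Lu and Ding (2025, Supplementary Material, Section A), which builds on Li and Ding (2020). Under Condition 1, the weak null and the SRE, $(\hat\varepsilon,\hat\xi)$ converges in distribution to a standard Gaussian vector, and
$$\hat T_{\mathcal K}=\theta_{\mathcal K}T_{\mathcal K}(b;\hat\varepsilon,\hat\xi)+o_P(1).\tag{A.1}$$
The constants $\theta_{\mathcal K}$ lie in $(0,1]$ and equal one under the sharp null. Since likelihood ratios are bounded, (A.1) also holds under every design in $\mathbb D_a$.

For a distribution $\nu$ on $\mathbb R^{HK}$, take $\xi\sim\nu$ independent of $\varepsilon\sim N(0,1)$, and let
$$\mathcal R(\nu)=\sup_b\mathbb P\Big\{\max_{\mathcal K}|T_{\mathcal K}(b;\varepsilon,\xi)|\ge c\Big\}.$$

**Lemma S.1.** (i) If $\mathcal D\in\mathbb D_a$, then $\operatorname{err}(\mathcal D)\ge\mathcal R(\nu)$ for some distribution $\nu\le\gamma/p_a$. (ii) If $\mathcal D$ accepts when $\hat\xi$ lies in a fixed convex set $C$ with nonempty interior, then $\operatorname{err}(\mathcal D)=\mathcal R\{\gamma(\cdot\mid C)\}$.

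*Proof.* (i) The likelihood ratio bound makes $\hat\xi$ tight. Along a subsequence it converges to some $\nu$, and the same bound gives $\nu\le\gamma/p_a$.

Fix $b$. Draw independent random signs $\zeta_i$, independently of $Z$, and let $\tilde\zeta_i$ be their least squares residuals on $(1,x_i)$ within each stratum. Since $\mathbb E\|\zeta-\tilde\zeta\|^2=H(K+1)$, the event $E_n=\{\|\zeta-\tilde\zeta\|^2\le\sqrt n\}$ has probability tending to one. In stratum $h$, set
$$Y_i(1)=Y_i(0)=x_i^\top\beta_h+\tilde\zeta_i .$$
Any sequence of signs in $E_n$ gives outcomes satisfying Condition 1 and the sharp null, with $\sigma^2_{h,\rm adj}\to1/(r_{h1}r_{h0})$. Because $V_{h,x\tau}=V_{h,xx}\beta_h$, we can choose the $\beta_h$ to produce $b$.

For these outcomes, $\hat\varepsilon$ is a standardized difference in means of $\tilde\zeta$. Replacing $\tilde\zeta$ by $\zeta$ changes it by $o_P(1)$, since both the fitted slopes and $\hat\tau_{h,x}$ are $O_P(n^{-1/2})$. After this replacement, its conditional distribution given $Z$ does not depend on $Z$ and tends to $N(0,1)$. Hence, averaging over the signs, $(\hat\varepsilon,\hat\xi)$ tends to $N(0,1)\otimes\nu$ along the subsequence.

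The boundary of $\{\max_{\mathcal K}|T_{\mathcal K}|\ge c\}$ is null under this limit. We can therefore fix signs in $E_n$ for which this event has probability at least its limiting value minus $o(1)$. Apply (A.1) and take the supremum over $b$.

(ii) Here $(\hat\varepsilon,\hat\xi)$ tends to $N(0,1)\otimes\gamma(\cdot\mid C)$. The upper bound follows from (A.1), and the lower bound from the outcomes constructed in (i). ∎

### A.2 Two bounds on the limiting error rate

With the convention $0/0=0$, define
$$G_b(\xi)=\max_{\mathcal K}\big\{2\langle\Pi_{\mathcal K}b,\xi\rangle-\|\Pi_{\mathcal K}b\|^2\big\},\qquad \bar G_b(\xi)=\frac{G_b(\xi)+G_b(-\xi)}2,$$
$$Q_b(\xi)=\max_{\mathcal K}\frac{\langle\Pi_{\mathcal K}b,\xi\rangle^2}{\|\Pi_{\mathcal K}b\|^2}=\sup_{s\in\mathbb R}G_{sb}(\xi).$$
Since $\Pi_{[K]}=0$, we have $0\le G_b(\xi)\le\|\xi\|^2$. The function $Q_b^{1/2}$ is 1-Lipschitz.

**Lemma S.2.** (i) $\mathcal R(\nu)\le\sup_b\mathbb E\Psi\{Q_b(\xi)\}$. (ii) For all $b$ and $A\in[0,c^2)$, with $\lambda=(c^2-A)^{1/2}$,
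$$\mathcal R(\nu)\ge\mathbb P\Big\{|\varepsilon|\ge\lambda-\frac{\bar G_b(\xi)-A}{2\lambda}\Big\}\ge\Psi(A)\,\nu(\bar G_b\ge A).$$

*Proof.* The Cauchy–Schwarz inequality gives $T_{\mathcal K}^2\le\varepsilon^2+Q_b(\xi)$, which proves (i).

For (ii), use the vector $b/\lambda$, and let $r=\Pi_{\mathcal K}b$ attain $G_b(\xi)$. If $2\lambda\varepsilon\ge c^2+\lambda^2-G_b(\xi)$, then
$$T_{\mathcal K}(b/\lambda;\varepsilon,\xi)=\frac{\lambda\varepsilon+\langle r,\xi\rangle}{(\lambda^2+\|r\|^2)^{1/2}}\ge\frac{c^2+\lambda^2+\|r\|^2}{2(\lambda^2+\|r\|^2)^{1/2}}\ge c .$$
The same argument applies to $(-\varepsilon,-\xi)$. Given $\xi$, the values of $\varepsilon$ that avoid rejection thus lie in a possibly empty interval of half-length $\lambda-\{\bar G_b(\xi)-A\}/(2\lambda)$. Among intervals of a given length, the centered one has the largest Gaussian probability. ∎

## B. Proofs of the results under the CRE

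### B.1 Preliminaries

For uncorrelated covariates, $\Pi_{\mathcal K}$ sets the coordinates in $\mathcal K$ to zero. With $s_k=|b_k|/2$,
$$G_b(\xi)=\sum_k(2b_k\xi_k-b_k^2)_+,\qquad \bar G_b(\xi)=\sum_k2s_k(|\xi_k|-s_k)_+.\tag{B.1}$$
In particular, $\bar G_b=2sW_s$ when every $b_k=2s$.

The next observation is a Neyman–Pearson argument. Suppose that $\gamma(tB_w)=p_a$, and let $\nu^*=\gamma(\cdot\mid tB_w)$. Since $tB_w=\{W_t\le tw\}$, every distribution $\nu\le\gamma/p_a$ satisfies
$$\nu(W_t\le y)\le\min\{1,\gamma(W_t\le y)/p_a\}=\nu^*(W_t\le y)\quad\text{for all }y.\tag{B.2}$$
Thus $\nu^*$ makes $W_t$ stochastically smallest.

**Lemma S.3.** We have $|B_w|=2^KL(w)$, and (1) has a root $w_K\in[2,K+1]$. If $U$ is uniform on $B_{w_K}$, then $s\,\mathbb EW_s(U)$ is maximized at $s=1$, where it equals $w_KL'(w_K)/L(w_K)$.

*Proof.* The part of $B_w$ where exactly $j$ coordinates exceed one in absolute value has volume $2^K\binom Kjw^j/j!$. This gives $|B_w|$.

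Let $U$ be uniform on $B_w$, and let $J$ count these coordinates. Then $\mathbb EJ=wL'(w)/L(w)$. Also $\mathbb P\{W_1(U)\le y\}=L(y)/L(w)$ for $0\le y\le w$. Hence (1) says that $\mathbb EW_1(U)=\mathbb EJ$. The difference between the two sides of (1) is
$$\sum_{j=1}^K\binom Kj\frac{w^j}{(j-1)!}\Big(\frac w{j+1}-1\Big).$$
It is nonpositive at $w=2$ and nonnegative at $w=K+1$, so a root exists.

Marginals of log-concave functions are log-concave (Prékopa, 1973). Applying this repeatedly shows that the density of $|U_1|$, its tail function, and
$$\mathbb EW_s(U)=K\int_s^\infty\mathbb P(|U_1|>u)\,du$$
are log-concave on $(0,\infty)$. So is $s\,\mathbb EW_s(U)$. Its derivative at $s=1$ is $\mathbb EW_1(U)-\mathbb EJ$, which vanishes when $w=w_K$. ∎

### B.2 Proof of Theorem 1

(i) The Gaussian density on $tB$ is constant up to a factor $1+O(t^2)$. Therefore
$$t^2=a(\omega_K/|B|)^{2/K}\{1+O(a)\},$$
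and $\gamma(\cdot\mid tB)$ has density $1+O(a)$ relative to the distribution of $tU$.

Fix $\xi\in tB$, so that $\|\xi\|^2=O(a)$. Rejection occurs exactly when $\varepsilon\ge m_b(\xi)$ or $\varepsilon\le-m_b(-\xi)$, where
$$m_b(\xi)=\min_r\big\{c(1+\|r\|^2)^{1/2}-\langle r,\xi\rangle\big\}$$
and $r$ ranges over the residuals of $b$. Comparing a minimizer with $r=0$ gives $c\{(1+\|r\|^2)^{1/2}-1\}\le\|r\|\|\xi\|$. For small $a$, this forces $\|r\|^2=O(a)$ uniformly in $b$. The inequalities $1+y/2-y^2/8\le(1+y)^{1/2}\le1+y/2$ now give
$$m_b(\xi)=c-\frac{G_{cb}(\xi)}{2c}+O(a^2).$$
Since $G_{cb}(\pm\xi)=O(a)$, the conditional rejection probability is
$$\alpha+\frac{\phi(c)}c\bar G_{cb}(\xi)+O(a^2),$$
again uniformly in $b$. By (B.1) and exchangeability, $\sup_b\mathbb E\bar G_b(tU)=t^2\max_s2s\,\mathbb EW_s(U)$. Lemma S.1(ii) completes the proof.

(ii) Take $B=B_{w_K}$. Part (i) and Lemma S.3 give the upper bound and the formula for $\kappa_K^*$. For any $\nu\le\gamma/p_a$, apply Lemma S.2(ii) with $A=0$ and every $b_k=2t$, and then apply (B.2):
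$$\mathcal R(\nu)\ge\mathbb P_{\xi\sim\nu^*}\Big\{|\varepsilon|\ge c-\frac{tW_t(\xi)}c\Big\}=\alpha+\frac{\phi(c)}c\,2t^2\,\mathbb EW_1(U)+O(a^2).$$
By Lemma S.3, $2t^2\,\mathbb EW_1(U)=\kappa_K^*a+O(a^2)$. Lemma S.1(i) completes the proof. ∎

### B.3 Proof of Theorem 2

Let $B$ be the ball of radius $\sqrt K$, the cube $[-1,1]^K$, or $B_{K/2}$. Let $U$ be uniform on $B$.

**Step 1: Coupling with independent coordinates.** We couple $U$ with a vector $\tilde U$ of independent, identically distributed coordinates so that $\|U-\tilde U\|^2=o_P(K)$. Put $A_0=\max_s2s\,\mathbb E(|\tilde U_1|-s)_+$. The relevant values are as follows.

| $B$ | Density of $\tilde U_1$ | $\lim\lvert B\rvert^{2/K}$ | $A_0$ |
|---|---|---|---|
| Ball | $\phi$ | $2\pi e$ | $\kappa_{\rm M}$ |
| Cube | uniform on $[-1,1]$ | $4$ | $4/27$ |
| $B_{K/2}$ | $\frac14\exp\{-(\lvert u\rvert-1)_+\}$ | $16e$ | $1$ |

For the ball, rescale a Gaussian vector radially. Its value of $A_0$ follows from $\mathbb E(\tilde U_1-s)_+=\max_u[\phi(u)-s\{1-\Phi(u)\}]$ by maximizing first over $s$. For the cube, $U=\tilde U$ and $A_0=\max_{0\le s\le1}s(1-s)^2$.

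For $B_{K/2}$, the weights $\binom Kj(K/2)^j/j!$ of the count $J$ have successive ratios $(K-j)K/\{2(j+1)^2\}$. Hence $J/K\to1/2$ in probability, and Stirling's formula gives the volume. Given $J$, the large coordinates occupy uniformly random positions, all signs are independent, and the other coordinates are uniform on $[-1,1]$. The excesses over one are distributed as $(K/2)E_i/(E_0+\dots+E_J)$, for independent standard exponentials $E_i$.

The vector $\tilde U$ has the same description, with a binomial$(K,1/2)$ count and excesses $E_i$. Using a common permutation and common signs, uniforms and exponentials gives the coupling. Finally,
$$\mathbb E(|\tilde U_1|-1)_+=\mathbb P(|\tilde U_1|>1)=1/2,$$
so the log-concavity argument of Lemma S.3 shows that $A_0=1$, attained at $s=1$.

**Step 2: The scale.** For fixed $\theta>0$,
$$\gamma(\theta K^{-1/2}B)=(2\pi K)^{-K/2}\theta^K|B|\ \mathbb E\exp\{-\theta^2\|U\|^2/(2K)\},$$
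and the expectation has a positive limit. The ball with $\theta=\sqrt a$ gives $p_a$. By monotonicity in $\theta$,
$$Kt^2\to\theta_0^2=\frac{2\pi ea}{\lim|B|^{2/K}}.$$
It also follows that $\gamma(\cdot\mid tB)$ has a uniformly bounded density relative to the distribution of $tU$. Convergence in probability therefore transfers from $tU$ to $\xi\sim\gamma(\cdot\mid tB)$. The three values of $\theta_0^2A_0$ are $\kappa_{\rm M}a$, $2\pi ea/27$ and $\pi a/8$.

**Step 3: The upper bound.** Write $Q_b(\tilde U)=\sup_s\sum_kf_k(s)$, where $f_k(s)=(2sb_k\tilde U_k-s^2b_k^2)_+$. By symmetry of $\tilde U_k$, we have $\mathbb Ef_k(s)\le A_0$. Moreover,
$$f_k(s)=\tilde U_k^2\int_0^1 1\{f_k(s)>y\tilde U_k^2\}\,dy,$$
and each set $\{s:f_k(s)>y\tilde U_k^2\}$ is an interval.

Introduce independent random signs $\zeta_k$. For fixed $y$ and $\tilde U$, the sum $\sum_k\zeta_k\tilde U_k^21\{f_k(s)>y\tilde U_k^2\}$ is a difference of two partial sums, ordered by the left and right endpoints of these intervals. Doob's inequality bounds the expected supremum of its absolute value by $4(\sum_k\tilde U_k^4)^{1/2}$. Symmetrization then gives, for every $b$,
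$$\mathbb E\{Q_b(\tilde U)-KA_0\}_+\le8(K\,\mathbb E\tilde U_1^4)^{1/2}.$$
By Steps 1 and 2 and the Lipschitz property, $Q_b(\xi)\le\theta_0^2A_0+o_P(1)$, with probability bounds uniform in $b$. Lemmas S.1(ii) and S.2(i) give $\limsup\operatorname{err}\{\operatorname{Re}(B,a)\}\le\Psi(\theta_0^2A_0)$.

**Step 4: The lower bounds.** Let $s_0$ attain $A_0$, and set every $b_k=2ts_0$. The coupling and the law of large numbers give
$$\bar G_b(tU)=2t^2s_0W_{s_0}(U)\to\theta_0^2A_0$$
in probability. Apply Lemma S.2(ii), and let $A$ increase to $\min(\theta_0^2A_0,c^2)$. This gives the matching lower bound for each of the three designs.

For $B_{K/2}$ we have $s_0=1$ and $\bar G_b=2tW_t$. By (B.2), for every $A<\pi a/8$,
$$\inf_{\nu\le\gamma/p_a}\nu(\bar G_b\ge A)\to1 .$$
Lemmas S.1(i) and S.2(ii) extend the lower bound to every design in $\mathbb D_a$. ∎

## C. Proofs of the results under the SRE

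In the constructions we may take $v_{h1},\dots,v_{hK}$ to be any basis of $\mathbb R^K$. Its Gram matrix is a possible limit of $V_{h,xx}$. The basis differs from the columns of the square root by an orthogonal transformation, which preserves the class $\{\nu\le\gamma/p_a\}$.

### C.1 Proof of Proposition 1

Šidák's (1967) inequality states that $\mathbb P(\max_j|X_j|<c)\ge\prod_j\mathbb P(|X_j|<c)$ for a centered Gaussian vector $X$. With Lemma S.1(ii), it gives the upper bound.

For the lower bound, index the strata by the proper subsets $\mathcal L$ of $[K]$, and choose $i_{\mathcal L}\notin\mathcal L$. Set $v_{\mathcal Lk}=\mathbf e_k$ for $k\in\mathcal L$, and $v_{\mathcal Lk}=\mathbf e_{i_{\mathcal L}}+\eta\mathbf e_k$ otherwise. The residual of $\mathbf e_{i_{\mathcal L}}$ is itself if $\mathcal K\subseteq\mathcal L$, and has norm at most $\eta$ otherwise.

Take $b_{\mathcal L}=R^{K-|\mathcal L|}\mathbf e_{i_{\mathcal L}}$, let $\eta\downarrow0$, and then let $R\to\infty$. For $\mathcal K\ne[K]$, stratum $\mathcal K$ dominates, so $T_{\mathcal K}\to\langle\mathbf e_{i_{\mathcal K}},\xi_{\mathcal K}\rangle$. These limits and $T_{[K]}=\varepsilon$ are independent standard Gaussian variables. ∎

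### C.2 Proof of Theorem 3

Under ReM-SS the limiting $\xi_h$ are independent. Each has a radially nonincreasing density, so it is a mixture of uniform distributions on centered balls of radius at most $\sqrt a$. A coordinate of a uniform point in the unit ball has $2j$th moment
$$\frac{(2j-1)!!}{(K+2)(K+4)\cdots(K+2j)}\le\frac{(2j-1)!!}{(K+2)^j}.$$
With $v=a/(K+2)$, it follows that $\mathbb Ee^{\langle u,\xi\rangle}\le e^{v\|u\|^2/2}$ for every $u\in\mathbb R^{HK}$. A union bound over subsets and signs gives
$$\mathbb P\{Q_b(\xi)\ge y\}\le\min\{1,2^{K+1}e^{-y/(2v)}\}=\mathbb P\big[v\{(K+1)\log4+\chi_2^2\}\ge y\big].$$
Apply Lemmas S.1(ii) and S.2(i). ∎

### C.3 Proof of Theorem 4

ReM-SS belongs to $\mathbb D_a$, so Theorem 3 gives both upper bounds. It remains to bound $\operatorname{err}^*(a)$ from below. All limits are as $\min(K,H)\to\infty$. Set
$$\ell=\lfloor\log\log\min(K,H)\rfloor,\quad m=\lceil\sqrt\ell\,\rceil,\quad d=2\ell+m,\quad D=Hd,\quad J=\lfloor K/d\rfloor .$$
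Then $d\to\infty$, while $8^d$ is at most a power of $\log\min(K,H)$.

Divide the covariates into $J$ blocks of size $d$ and a remainder. These groups are mutually uncorrelated in every stratum. We use the same construction in each block, whose imbalance is a vector in $\mathbb R^D$.

**Step 1: The covariates.** Give stratum $h$ an $m$-element set $C_h\subset[d]$, cycling through all such sets. Each set is used $\{1+o(1)\}H/\binom dm$ times. Choose $i_h\in C_h$, and for $\eta>0$ define
$$f_h=\sum_{k\notin C_h}\mathbf e_k+(2\ell+1)\mathbf e_{i_h},\qquad v_{hk}=\begin{cases}\mathbf e_k+\mathbf e_{i_h},&k\notin C_h,\\ f_h+\eta\mathbf e_k,&k\in C_h.\end{cases}$$
These vectors span $\mathbb R^d$, because $v_{hi_h}-\sum_{k\notin C_h}v_{hk}=(1+\eta)\mathbf e_{i_h}$.

Let $\mathcal F$ be the family of $\ell$-element subsets of $[d]$, and take $\mathcal K\in\mathcal F$. If $\mathcal K$ meets $C_h$, the residual of $f_h$ has norm at most $\eta$, and we put $u_{h\mathcal K}=0$. Otherwise the residual is exactly
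$$u_{h\mathcal K}=f_h-2\sum_{k\in\mathcal K}v_{hk}=\mathbf e_{i_h}+\sum_{k\notin C_h\cup\mathcal K}\mathbf e_k-\sum_{k\in\mathcal K}\mathbf e_k,$$
since this vector is orthogonal to $v_{hk}$ for every $k\in\mathcal K$. In both cases $\|u_{h\mathcal K}\|^2\le d$.

The fraction of $\mathcal F$ that avoids $C_h$ is $q=\binom{d-\ell}m/\binom dm\ge2^{-d}$. Each $\mathcal K\in\mathcal F$ avoids $C_h$ in $\{1+o(1)\}qH$ strata.

Every $u_{h\mathcal K}$ lies in the $2\ell$-dimensional space spanned by $\mathbf e_{i_h}$ and the vectors that are supported outside $C_h$ and sum to zero. For $y_h\in\mathbb R^d$, let $y_h'$ be its projection onto this space. The entries of a uniformly random balanced sign vector of length $2\ell$ have mean zero and correlation $-1/(2\ell-1)$. Therefore
$$\frac1{|\mathcal F|}\sum_{\mathcal K\in\mathcal F}\langle u_{h\mathcal K},y_h\rangle^2\ge q\|y_h'\|^2.\tag{C.1}$$

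**Step 2: Random outcomes.** Draw a vector $\beta\in\mathbb R^D$ and a finite set $\mathcal M\subset\mathbb R^D$ as follows.

- With probability $1-1/d$, take independent $g_h\sim N(0,1)$ and $\beta=(g_hf_h)_h/\sqrt{qD}$. Let $\mathcal M$ consist of $0$ and the vectors $r_{\mathcal K}=(g_hu_{h\mathcal K})_h/\sqrt{qD}$ for $\mathcal K\in\mathcal F$.
- With probability $1/d$, take $\beta\sim N(0,I_D/D)$ and $\mathcal M=\{0,\beta\}$.

Each element of $\mathcal M$ is the limit of a residual of $\beta$ as $\eta\to0$. The second case prevents a design from ignoring the directions missed by the first. Define
$$M(y)=\max_{r\in\mathcal M}\langle r,y\rangle\ge0,\qquad N(y)=\mathbb EM(y),\qquad \rho=\max_{r\in\mathcal M}\|r\|^2 .$$
For large $d$,
$$N(y)\ge\frac{\|y\|}{d\sqrt{2\pi D}},\qquad \mathbb EM(y)^2\le8^dN(y)^2,\qquad \mathbb E(\rho-1)_+=o(1).\tag{C.2}$$
The first bound comes from the second case alone. The second follows from the first and from $\mathbb EM(y)^2\le(2^dd/q+1)\|y\|^2/D$.

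For the third, $\|r_{\mathcal K}\|^2$ is at most $(qH)^{-1}$ times a chi-squared variable with $\{1+o(1)\}qH$ degrees of freedom. The standard deviations of these bounds sum to $O\{2^d(qH)^{-1/2}\}=o(1)$. In the second case, $\rho=\chi^2_D/D$.

**Step 3: Many nearly uncorrelated choices.** We show that there is a number $\mu=\{1-o(1)\}\sqrt{d\log4}$, not depending on $y$, such that
$$\sum_h\min(\|y_h'\|^2,d^2)\ge D\quad\Longrightarrow\quad N(y)\ge\mu.\tag{C.3}$$

Consider the centered Gaussian variables $X_{\mathcal K}=\langle r_{\mathcal K},y\rangle$, which depend only on the $y_h'$. If $y_h'$ is multiplied by a scalar, $\mathbb E\max X_{\mathcal K}$ is an even convex function of that scalar. Shrinking $y'_h$ therefore cannot increase it. So we may assume that $\|y_h'\|\le d$ for all $h$ and that $\sum_h\|y_h'\|^2\ge D$.

By (C.1), the average variance of $X_{\mathcal K}$ over $\mathcal F$ is at least one. If $|\mathcal K'\setminus\mathcal K|=i$, then
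$$|\operatorname{cov}(X_{\mathcal K},X_{\mathcal K'})|\le\frac{d^3}{qD}\,\#\{h:C_h\cap(\mathcal K\cup\mathcal K')=\emptyset\}\le2d^2\frac{\binom{d-\ell-i}m}{\binom{d-\ell}m}\le2d^2e^{-im/d}.$$
Taking $i=0$ bounds every variance by $2d^2$. Hence a fraction at least $1/(2d^3)$ of $\mathcal F$ has variance at least $1-1/d$.

From these sets, greedily select a family in which every pair has $|\mathcal K'\setminus\mathcal K|\ge d^{3/4}$. Each selection excludes at most $(d+1)^{2d^{3/4}}=2^{o(d)}$ sets. Since $|\mathcal F|=2^{d-o(d)}$, the selected family also has size $2^{d-o(d)}$. Because $m\ge\sqrt d/2$, its pairwise covariances are at most $2d^2\exp(-d^{1/4}/2)=o(1)$.

The Sudakov–Fernique inequality (Vershynin, 2018, Theorem 7.2.11) says that a centered Gaussian vector with larger increment variances has a larger expected maximum. Comparing with independent variables of variance $1-o(1)$ gives
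$$\mathbb E\max_{\mathcal K}X_{\mathcal K}\ge\{1-o(1)\}\sqrt{2d\log2}.$$
Since $N(y)\ge(1-1/d)\,\mathbb E\max X_{\mathcal K}$, this proves (C.3).

**Step 4: The safe imbalances have small volume.** Suppose that $N(y)<\mu$. Then $\sum_h\min(\|y_h'\|^2,d^2)<D$ by (C.3), and $\|y\|^2\le d^5H$ for large $d$ by (C.2). Therefore
$$\begin{aligned}|\{N<\mu\}|&\le e^{D/2+H}\prod_h\int_{\mathbb R^d}\exp\Big\{-\frac12\min(\|y_h'\|^2,d^2)-\frac{\|y_h\|^2}{d^5}\Big\}\,dy_h\\&\le e^{D/2+H}\big\{(2\pi)^\ell(\pi d^5)^{m/2}+e^{-d^2/2}(\pi d^5)^{d/2}\big\}^H\\&=(2\pi e)^{D/2}e^{o(D)}.\end{aligned}$$
Since $N$ is positively homogeneous,
$$\int_{\mathbb R^D}e^{-DN(y)/\mu}\,dy=\frac{D!}{D^D}\,|\{N<\mu\}|\le(2\pi/e)^{D/2}e^{o(D)}.\tag{C.4}$$

**Step 5: No design in the class can stay safe.** Fix $a'\in(0,a)$ and let $\sigma^2=a'/K$. Let $y^{(j)}$ be the imbalance of block $j$ divided by $\sigma$, and set
$$\Lambda_j=\min\{N(y^{(j)})/\mu,\ \log K\}.$$
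Under $\gamma$, the $y^{(j)}$ are independent with densities at most $\{\sigma^2/(2\pi)\}^{D/2}$. By (C.4),
$$\mathbb E_\gamma e^{-D\Lambda_j}\le(\sigma^2/e)^{D/2}e^{o(D)}+K^{-D}=(\sigma^2/e)^{D/2}e^{o(D)}.$$
Markov's inequality and $d\log K=o(K)$ give
$$\gamma\Big(\sum_j\Lambda_j\le J\Big)\le(e\sigma^2)^{DJ/2}e^{o(HK)}=(ea'/K)^{HK/2}e^{o(HK)}.$$
On the other hand, $p_a=(ea/K)^{HK/2}e^{o(HK)}$. Hence
$$\sup_{\nu\le\gamma/p_a}\nu\Big(\sum_j\Lambda_j\le J\Big)\le(a'/a)^{HK/2}e^{o(HK)}\to0.\tag{C.5}$$

**Step 6: Combining the blocks.** Draw independent copies $(\beta_j,M_j,\rho_j)$ from Step 2, independently of $\xi\sim\nu$. Let $b$ equal $\sigma\mu\beta_j$ on block $j$ and zero on the remainder. All probability bounds below are uniform in $\nu\le\gamma/p_a$.

Given $\xi$, the variables $M_j(y^{(j)})\Lambda_j/N(y^{(j)})$ are independent and at most $M_j(y^{(j)})/\mu$. They have means $\Lambda_j$ and, by (C.2), second moments at most $8^d\log^2K=o(J)$. Chebyshev's inequality and (C.5) give the first bound below, and (C.2) gives the second:
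$$\frac1J\sum_j\frac{M_j(y^{(j)})}\mu\ge1-o_P(1),\qquad \frac1J\sum_j\rho_j\le1+o_P(1).$$

The subset $\mathcal K$ can be chosen separately in each block. Thus, for $\eta\le1$,
$$G_b(\xi)\ge\sigma^2\mu^2\sum_j\Big\{\frac{2M_j(y^{(j)})}\mu-\rho_j\Big\}-\eta\,\Gamma\,(1+\|\xi\|),$$
where the finite random variable $\Gamma$ depends only on $a$, $K$, $H$ and the draws in Step 2. For given $K$ and $H$, the family $\{\nu\le\gamma/p_a\}$ is tight. We can therefore choose $\eta>0$, depending only on $a$, $K$ and $H$, so that the last term is $o_P(1)$. This fixes the covariates before the design is chosen.

Since $\sigma^2\mu^2J\to a'\log4$, we obtain $G_b(\xi)\ge a'\log4-o_P(1)$. The distribution of $b$ is symmetric, so the same holds for $G_b(-\xi)=G_{-b}(\xi)$.

Take $0\le A<\min(a'\log4,c^2)$. By averaging, for each $\nu$ there is a fixed $b$ with $\nu(\bar G_b\ge A)\ge1-o(1)$. Lemmas S.1(i) and S.2(ii) give $\operatorname{err}^*(a)\ge\Psi(A)-o(1)$ for these covariates. Letting $a'\uparrow a$ and $A\uparrow\min(a\log4,c^2)$ completes the proof. ∎
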